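# The Minimal Size of Koopman Models for Time Delayed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent robust MPC scheme for $x^+=f(x,x_{-\tau})$ keeps its Koopman dictionary small by placing the delay in the lifted model, $s^+=As+A_ds_{-\tau}$, instead of in the state. This article determines how much this can save for smooth unforced dynamics near an equilibrium. Let $N_p(\tau)$ be the least number of observables with which such a model, read out linearly, predicts with error $o(r^p)$ from histories of size $r$. The observables may be arbitrary functions of the history. Fix $f$ and $p\ge2$. Under a nondegeneracy condition on the Taylor coefficients of $f$ that does not involve the delay, we prove $N_p(\tau)=\Theta(\tau^{p-1})$, whereas the best delay-free lifted model has size $\Theta(\tau^p)$. Under the same condition, no finite dictionary of the current state alone has residuals $o(r^p)$. For scalar systems with both linear coefficients nonzero and a nonzero Hessian, $\tau\le N_2(\tau)\le\tau+2$ for every delay. The upper bounds are explicit. The general lower bound rests on a count of products of characteristic roots, obtained from the Pila–Wilkie theorem.

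## 1. Introduction

A Koopman model replaces a nonlinear system by a linear recursion for finitely many observables. It thereby turns model predictive control (MPC) into quadratic programming, at a cost that grows with the number of observables [2].

For a system with state delay $\tau$, the standard route is to lift the whole history. Carleman linearization [3] of order $p$ then uses $\Theta(\tau^p)$ monomials. To avoid growth with $\tau$, Zhang, Yao, Xu, You and Hu [1] lift only the current state and give the linear model a second, delayed tap. The modeling error is placed in uncertainty sets that shrink as the state approaches the origin. This design raises a question. *How many observables does a model with a delayed tap need if its error is to vanish at a prescribed order? In particular, can it improve on Jacobian linearization with a dictionary whose size is independent of the delay?*

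The closest results that we know answer different questions. Pan and Duraisamy [4] relate the memory of an exact linear model of a periodic signal to the number of its Fourier modes. Koltai and Kunde [5] study linear prediction as the memory grows. Rajkumar et al. [6] build kernel Koopman models of delay equations from sampled histories. Shang et al. [7] and Heeg and Worthmann [8] identify obstructions to exact linear lifts that are caused by the control input. The obstruction studied here is present without any input. We are not aware of an earlier lower bound on the dictionary size in terms of the plant delay.

This article makes three contributions. All concern smooth unforced dynamics near an equilibrium and models with a linear read-out.

(i) We construct a model of order $p$ with the two taps of [1] and $O(\tau^{p-1})$ observables. Its dictionary consists of the monomials of the history that contain a current coordinate.

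(ii) Under a delay-independent nondegeneracy condition (Assumption 1), every model of order $p$ with $N$ observables and memory $H$ satisfies $NH\ge c\tau^p$. This is sharp up to a constant for $H\le\tau^p$. Hence the delayed tap saves exactly one power of $\tau$, and the intermediate taps save no further power. It also follows that dictionaries of the type used in [1] cannot have residuals $o(r^p)$, whatever their size.

(iii) For scalar systems with nonzero linear coefficients and a nonzero Hessian, we determine the minimal size at order two to within two observables. For scalar systems that satisfy Assumption 1 at an order $p\ge3$ and have generic linear coefficients, we determine the leading constant, $1/p!$.

Section 2 states the problem and the tools. Section 3 gives the constructions, and Section 4 proves the lower bounds. Section 5 treats the two plants of [1], and Section 6 concludes.

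**Notation:** Throughout, $\tau\ge1$ and $m=\tau+1$. We write $[p]=\{1,\dots,p\}$, $\mathbb C^*=\mathbb C\setminus\{0\}$ and $E(t)=\exp(2\pi\sqrt{-1}\,t)$. Points of $(\mathbb C^*)^2$ are multiplied coordinatewise. The derivative $D^jf(0)$ is viewed as a symmetric $j$-linear map and is extended to complex arguments. Constants in estimates as $\tau\to\infty$ depend only on $f$ and $p$. Constants in estimates as $r\to0$ may also depend on $\tau$ and on the model.

## 2. Modeling problem and preliminaries

We define the models and their order, introduce the nondegeneracy condition, and recall two published results.

### 2.1 Problem formulation

Consider

$$x_{k+1}=f(x_k,x_{k-\tau}),\qquad x_k\in\mathbb R^n, \tag{1}$$

where $f$ is $C^\infty$ near the origin and $f(0,0)=0$. This is the plant of [1] without disturbance, with the input set to zero or to a fixed smooth feedback of $(x_k,x_{k-\tau})$. The map $f$ stays fixed while $\tau$ varies. The history is $\mathbf x_k=(x_k,\dots,x_{k-\tau})\in\mathbb R^{nm}$, and $\mathbf x_0$ is arbitrary near zero.

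**Definition 1 (Koopman model).** A model of size $N\ge1$ and memory $H\ge1$ consists of an arbitrary map $\Psi$ from a neighborhood of $0\in\mathbb R^{nm}$ to $\mathbb R^N$ and matrices $A_1,\dots,A_H,C$. Its predictions are

$$\hat s_k=\Psi(\mathbf x_k)\ \ (0\le k<H),\qquad \hat s_k=\sum_{j=1}^HA_j\hat s_{k-j}\ \ (k\ge H),\qquad \hat x_k=C\hat s_k. \tag{2}$$

It is a *two-tap model* if $H=m$ and the recursion is $\hat s_{k+1}=A\hat s_k+A_d\hat s_{k-\tau}$.

**Definition 2 (Order).** Let

$$\mathrm{err}_K(r)=\sup_{\|\mathbf x_0\|\le r}\ \max_{0\le k\le K}\|x_k-\hat x_k\|.$$

A model has *order $p$* if $\liminf_{r\to0}r^{-p}\,\mathrm{err}_K(r)=0$ for every $K$. The least size of a two-tap model of order $p$ is denoted by $N_p(\tau)$.

With $s_k=\Psi(\mathbf x_k)$, the residuals of a two-tap model are

$$w_k=s_{k+1}-As_k-A_ds_{k-\tau}\ \ (k\ge\tau),\qquad v_k=x_k-Cs_k. \tag{3}$$

These are the quantities enclosed by the sets $\mathcal W$ and $\mathcal V$ of [1]. Each prediction error is a fixed linear combination of finitely many residuals, so residuals of size $O(r^{p+1})$ give order $p$. The same holds for general memory.

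**Remark 1.** The predictor of [1] with zero input is the two-tap model in which $\Psi$ depends only on $x_k$. Definition 2 is deliberately weak, which strengthens the lower bounds. All our constructions have residuals $O(r^{p+1})$.

### 2.2 Preliminaries on characteristic curves

Let $F$ and $F_d$ be the partial Jacobians of $f$ at the origin, and put

$$\Delta(z,\zeta)=I-zF-\zeta F_d .$$

The linearization of (1) has the solution $z^{-k}h$ exactly when $\Delta(z,z^m)h=0$.

Let $\chi$ be an irreducible factor of $\det\Delta$ over $\mathbb C$, and note that $\chi(0,0)\ne0$. We call $\mathcal C=\{\chi=0\}\subset(\mathbb C^*)^2$ a *characteristic curve*. It is *binomial* if $z^\alpha\zeta^\beta$ is constant on it for some integers $(\alpha,\beta)\neq(0,0)$.

If $\mathcal C$ is not binomial, then the products of two of its points are Zariski dense in the plane. Indeed, otherwise all translates $P\mathcal C$ with $P\in\mathcal C$ coincide. Comparing their equations shows that the ratio of two distinct monomials of $\chi$ is constant on $\mathcal C$.

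Fix a non-binomial $\mathcal C$ and a polynomial vector $\phi(z,\zeta)$ with $\Delta\phi=0$ on $\mathcal C$. For $P_1,\dots,P_p\in\mathcal C$ and $\emptyset\ne J\subseteq[p]$, let $P_J=(z_J,\zeta_J)=\prod_{i\in J}P_i$. Define $h_{\{i\}}=\phi(P_i)$ and, for $|J|\ge2$,

$$\Delta(P_J)\,h_J=\sum_{\{J_1,\dots,J_j\}}D^jf(0)[\bar h_{J_1},\dots,\bar h_{J_j}]. \tag{4}$$

Here $\bar h_J=(z_Jh_J,\zeta_Jh_J)\in\mathbb C^{2n}$, and the sum runs over the partitions of $J$ into $j\ge2$ blocks. By the density just noted, $\det\Delta(P_J)$ is not identically zero when $|J|\ge2$. Thus $h^{(p)}:=h_{[p]}$ is a rational map on the irreducible variety $\mathcal C^p$. Recursion (4) is the classical harmonic probing computation of a higher-order frequency response [9].

**Assumption 1 (Nondegeneracy at order $p\ge2$).** There are a non-binomial characteristic curve $\mathcal C$ and a vector $\phi$ as above for which $h^{(p)}\not\equiv0$.

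**Remark 2.** The assumption does not involve $\tau$, and it is mild.

- Given a non-binomial curve and the derivatives of $f$ of order below $p$, it can fail only for $D^pf(0)$ in a proper affine subspace. This is because (4) with $J=[p]$ is affine and nonconstant in $D^pf(0)$ when $\phi\not\equiv0$ on $\mathcal C$.
- If $n=1$ and $FF_d\ne0$, it always holds at the degree $p$ of the first nonlinear Taylor term. In that case $\mathcal C$ is the line $Fz+F_d\zeta=1$, we may take $\phi=1$, and the vectors $\bar h_{\{i\}}=P_i$ span $\mathbb C^2$.

Some such assumption is needed. If $f$ is linear, or depends on only one of its two arguments, then $N_p(\tau)$ is bounded in $\tau$.

The lower bound uses the following two results.

**Lemma 1 (Pila–Wilkie [10]; family version in [11, Theorem 2.4]).** Let $(\mathcal S_\varepsilon)$ be a family of subsets of $[0,1]^d$ that is definable in an o-minimal expansion of the real field, and let $\eta>0$. There is a constant $c$ with the following property. If $\mathcal S_\varepsilon$ contains no infinite connected semialgebraic set, then it has at most $cm^\eta$ points in $(\frac1m\mathbb Z)^d$, for every integer $m\ge1$.

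We apply it in the o-minimal structure $\mathbb R_{\rm an}$ [12]. There, a subset of a compact box is definable if it is given by finitely many equations and inequalities between functions analytic near the box.

**Lemma 2 (Ax [13]).** Let $a_1,\dots,a_d$ be germs at $0$ of holomorphic algebraic functions of one variable. If they vanish at $0$ and are linearly independent over $\mathbb Q$, then $E(a_1),\dots,E(a_d)$ are algebraically independent over $\mathbb C$.

## 3. Koopman models of prescribed order for time delayed systems

The constructions in this section apply to every system (1). They do not use Assumption 1.

### 3.1 A monomial dictionary for the two-tap model

**Theorem 1 (Monomial dictionary).** Let $\Psi(\mathbf x_k)$ list the monomials of degree at most $p$ in $\mathbf x_k$ that are divisible by at least one coordinate of $x_k$. Their number is

$$\binom{nm+p}{p}-\binom{n\tau+p}{p}=O(\tau^{p-1}). \tag{5}$$

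There are matrices $A,A_d,C$ for which $v_k=0$ and $w_k=O(\|\mathbf x_{k-\tau}\|^{p+1})$.

**Proof.** The coordinates of $x_k$ occur in $\Psi$, which gives $C$. By Hadamard's lemma, $f(x,y)=f_0(x,y)x+f_1(x,y)y$ with smooth matrices $f_0,f_1$. An entry of $\Psi(\mathbf x_{k+1})$ has the form $g(\mathbf x_{k+1})[x_{k+1}]_i$ with $g$ a monomial. It therefore equals

$$g(\mathbf x_{k+1})\,[f_0(x_k,x_{k-\tau})x_k]_i+g(\mathbf x_{k+1})\,[f_1(x_k,x_{k-\tau})x_{k-\tau}]_i .$$

A history determines all later states smoothly. We may thus regard the first term as a smooth function of $\mathbf x_k$ and the second as a smooth function of $\mathbf x_{k-\tau}$. Each function vanishes when the first block of its argument vanishes. Its Taylor polynomial of degree $p$ is therefore a linear combination of the entries of $\Psi$.

The two combinations define one row of $A$ and one row of $A_d$. The remainders have the stated size because $\|\mathbf x_k\|=O(\|\mathbf x_{k-\tau}\|)$. ∎

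### 3.2 Dictionaries of future states

Let $N_c=\binom{nm+p}{p}-1$ be the size of the Carleman model of the history.

**Proposition 1 (Size and memory).**

(i) For every $H\ge1$ there is a model of order $p$ with memory $H$ and size $n\lceil N_c/H\rceil$.

(ii) There is a two-tap model of order $p$ and size $n(\tau+\lceil N_c/m\rceil)$.

**Proof.** Let $\lambda$ denote the forward shift. For a polynomial $g$, the vector $g(\lambda)x_k$ is a smooth function of $\mathbf x_k$, so it supplies $n$ observables.

Composition with $\mathbf x_k\mapsto\mathbf x_{k+1}$ acts linearly on the $N_c$-dimensional space of Taylor polynomials of degree $p$ without constant term. By the Cayley–Hamilton theorem, some real monic polynomial $\mu$ of degree $N_c$ satisfies

$$\mu(\lambda)x_k=O(\|\mathbf x_k\|^{p+1}).$$

Every multiple of $\mu$ has this property too. With $M=\lceil N_c/H\rceil$, we may thus assume $\deg\mu=MH$ and compute modulo $\mu$.

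Claim (i): Take the observables $\lambda^{jH}x_k$ with $0\le j<M$. Modulo $\mu$, every polynomial is a combination of the $\lambda^i\lambda^{jH}$ with $0\le i<H$ and $0\le j<M$. Hence $s_{k+H}$ is linear in $s_k,\dots,s_{k+H-1}$ up to $O(\|\mathbf x_k\|^{p+1})$.

Claim (ii): Take $H=m$, and let $\mu_j$ be the quotient of $\mu$ on division by $\lambda^{jm}$. Then $\mu_0=\mu$, $\mu_M=1$, and $\deg(\lambda^m\mu_j-\mu_{j-1})\le\tau$. Let $V$ be spanned by the $\tau+M$ polynomials

$$1,\lambda,\dots,\lambda^\tau,\ \mu_1,\dots,\mu_{M-1}.$$

Modulo $\mu$, we have $\lambda^m\mu_j\in V$ for $1\le j\le M$, and in particular $\lambda^m\in V$. It follows that $\lambda^m\lambda^i=\lambda^\tau\lambda^{i+1}\in\lambda^\tau V$ for $0\le i\le\tau$. Therefore $\lambda^mV\subseteq\lambda^\tau V+V$ modulo $\mu$. For the corresponding observables, this says

$$s_{k+m}=As_{k+\tau}+A_ds_k+O(\|\mathbf x_k\|^{p+1}).$$

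In both claims, $x_k$ is part of the dictionary. ∎

## 4. Lower bounds for time delayed systems

We first show that an accurate model must contain products of characteristic roots among its own roots. We then count these products and deduce the main theorem.

### 4.1 Roots of an accurate model

For a model (2), let $K=NH$ and

$$Q(z)=\det\Big(I-\sum_{j=1}^HA_jz^j\Big)=\sum_{l=0}^{K}q_lz^l,\qquad q_0=1 .$$

**Lemma 3 (Annihilating polynomial).** Suppose that the model has order $p$.

(i) The Taylor polynomial of degree $p$ of $\mathbf x_0\mapsto\sum_lq_lx_{K-l}$ is zero.

(ii) Let $P_i=(z_i,z_i^m)\in\mathcal C$ for $i\in[p]$. Suppose that $\Delta(P_J)$ is invertible whenever $|J|\ge2$ and that $h^{(p)}(P_1,\dots,P_p)\ne0$. Then $Q(z_1\cdots z_p)=0$.

**Proof.** Claim (i): The block companion matrix of (2) has characteristic polynomial $\lambda^KQ(1/\lambda)$. The Cayley–Hamilton theorem gives $\sum_lq_l\hat x_{K-l}=0$. Hence, for $\|\mathbf x_0\|\le r$,

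$$\Big\|\sum_lq_lx_{K-l}\Big\|\le\mathrm{err}_K(r)\sum_l|q_l| .$$

A smooth function with a nonzero Taylor polynomial of degree $p$ has supremum at least $cr^p$, with $c>0$, on every sufficiently small ball of radius $r$. Definition 2 excludes this.

Claim (ii): Work in the algebra $\mathbb C[\nu_1,\dots,\nu_p]/(\nu_1^2,\dots,\nu_p^2)$, and write $\nu_J=\prod_{i\in J}\nu_i$. Any product of $p+1$ elements without constant term is zero. Smooth germs can thus be evaluated on such elements through their Taylor polynomials of degree $p$, and this evaluation respects composition. Put

$$x_k=\sum_{\emptyset\ne J\subseteq[p]}\nu_J\,z_J^{-k}h_J .$$

Since $\zeta_J=z_J^m$, we have $(x_k,x_{k-\tau})=\sum_J\nu_Jz_J^{-k-1}\bar h_J$. The coefficient of $\nu_J$ in (1) is the equation $\Delta(P_i)\phi(P_i)=0$ if $J=\{i\}$, and it is (4) otherwise. So this sequence solves (1), and Claim (i) gives $\sum_lq_lx_{K-l}=0$. The coefficient of $\nu_{[p]}$ in the last identity is $z_{[p]}^{-K}Q(z_{[p]})h^{(p)}$. ∎

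### 4.2 Products of characteristic roots

There are of the order of $m^p$ tuples in Lemma 3, but their products could coincide. For instance, the products of $m$th roots of unity take only $m$ values. We show that such a collapse is impossible on every non-binomial curve. The combination of Lemmas 1 and 2 follows the strategy of Pila and Zannier [14]. The parametrization of the roots is a discrete-time version of the large-delay asymptotics in [15].

Fix a non-binomial $\mathcal C$ and a nonempty Zariski open set $\mathcal O\subseteq\mathcal C^p$. The projection $(z,\zeta)\mapsto z$ makes $\mathcal C$ a finite unramified covering outside a finite subset of $\mathbb C^*$. Let $\Sigma\subset\mathbb C$ be the preimage of that subset under $E$. It is closed, discrete and invariant under integer translations.

Choose a compact interval $\mathcal I\subset(0,1)\setminus\Sigma$ of positive length and a function $G$, holomorphic near $\mathcal I$, with

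$$(E(t),E(G(t)))\in\mathcal C .$$

This function continues analytically along every path in $\mathbb C\setminus\Sigma$. Call $\sigma\in\Sigma$ *singular* if some continuation of $G'$ into a small punctured disc around $\sigma$ does not extend holomorphically to the full disc.

**Lemma 4 (Singular points).** There are infinitely many singular points.

**Proof.** Suppose first that there are none. Then $G'$ is single-valued with removable singularities, so $G$ is entire. The function $\zeta(t)=E(G(t))$ is entire and has no zeros. All its integer translates solve $\chi(E(t),\zeta)=0$, so it has an integer period $d\ge1$.

Thus $\zeta(t)=Z(E(t/d))$, where $Z$ is holomorphic, algebraic and zero-free on $\mathbb C^*$. Such a function is rational, and hence a monomial. This makes $\mathcal C$ binomial, a contradiction. So there is a singular point $\sigma$.

The covering $\{(t,\zeta):t\notin\Sigma,\ (E(t),\zeta)\in\mathcal C\}$ has finitely many components. The component that carries $G$ is therefore invariant under $t\mapsto t+d$ for some integer $d\ge1$. On it, $G'=(z/\zeta)\,d\zeta/dz$ is single-valued and invariant under this translation. Hence every point of $\sigma+d\mathbb Z$ is singular. ∎

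Let $\mathbb K=\mathbb Q(\Sigma)$, which is a countable field. Choose $\theta^0$ in the interior of $\mathcal I^p$ such that

- (a) $1,\theta_1^0,\dots,\theta_p^0$ are linearly independent over $\mathbb K$;
- (b) the tuple of points $(E(\theta_i^0),E(G(\theta_i^0)))$ lies in $\mathcal O$.

Almost every $\theta^0$ qualifies. Condition (a) excludes countably many proper affine subspaces, and condition (b) excludes a subset of the real zeros of a nonzero holomorphic function.

For $\theta$ near $\mathcal I$ and $\varepsilon$ near $0$, the implicit function theorem defines holomorphic functions $g(\theta,\varepsilon)$ and $t(\theta,\varepsilon)$ by

$$g=G(\theta+\varepsilon g),\qquad g(\theta,0)=G(\theta),\qquad t=\theta+\varepsilon g .$$

For $\varepsilon=1/m$ we have $G(t)=m(t-\theta)$. Therefore $z=E(t(\theta,1/m))$ satisfies

$$\chi\big(z,\ z^mE(-m\theta)\big)=0. \tag{6}$$

In particular, $(z,z^m)\in\mathcal C$ whenever $\theta\in\mathcal I\cap\frac1m\mathbb Z$. For small $\delta>0$, put $\mathcal I_i=[\theta_i^0-\delta,\theta_i^0+\delta]\subset\mathcal I$.

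**Lemma 5 (No cancellation along lines).** For all sufficiently small $\delta$, the following holds. Let $\emptyset\neq J\subseteq[p]$ and $0<\varepsilon\le\delta$. For each $i\in J$, let $\theta_i\ne\theta_i'$ be points of $\mathcal I_i$, and let $(\kappa_i,\kappa_i')_{i\in J}$ be a nonzero real vector. Then the germ at $\xi=0$ of

$$\Lambda(\xi)=\sum_{i\in J}\big[g(\theta_i+\kappa_i\xi,\varepsilon)-g(\theta_i'+\kappa_i'\xi,\varepsilon)\big]$$

is not an affine function.

**Proof.** Otherwise there is a sequence of counterexamples with $\delta\to0$. After rescaling $\xi$ and passing to a subsequence, $J$ is fixed and $(\kappa,\kappa')$ tends to a unit vector $(\bar\kappa,\bar\kappa')$. Exchanging primed and unprimed variables if necessary, fix $i$ with $\bar\kappa_i\ne0$.

The arguments of the $2|J|$ terms of $\Lambda$ tend to the *limit lines* $\theta_j^0+\bar\kappa_j\xi$ and $\theta_j^0+\bar\kappa_j'\xi$. Write $\ell_0(\xi)=\theta_i^0+\bar\kappa_i\xi$.

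*Step 1: isolating a singular point.* For singular $\sigma$, let $\xi_\sigma=\ell_0^{-1}(\sigma)$. Consider a limit line $\ell(\xi)=\theta_j^0+\rho\bar\kappa_i\xi$. It satisfies

$$\ell(\xi_\sigma)=\theta_j^0-\rho\theta_i^0+\rho\sigma .$$

Suppose that this lies in $\Sigma$ for two different $\sigma$. Subtraction gives $\rho\in\mathbb K$, and then $\theta_j^0-\rho\theta_i^0\in\mathbb K$. By (a), $j=i$ and $\rho=1$.

So for all but finitely many singular $\sigma$, at most two terms of $\Lambda$ have a limit line that meets $\Sigma$ at $\xi_\sigma$. They are the unprimed $i$th term and, if $\bar\kappa_i'=\bar\kappa_i$, its primed partner. We call these terms *principal*.

*Step 2: the limit of the principal terms.* If $\bar\kappa_i'\ne\bar\kappa_i$, put

$$R(\xi)=g(\theta_i+\kappa_i\xi,\varepsilon),\qquad R_\infty(\xi)=G(\ell_0(\xi)).$$

If $\bar\kappa_i'=\bar\kappa_i$, put $\eta=|\theta_i-\theta_i'|+|\kappa_i-\kappa_i'|$, which is positive and tends to zero. Pass to a subsequence on which $(\theta_i-\theta_i',\kappa_i-\kappa_i')/\eta$ tends to some $(\alpha,\beta)\ne(0,0)$, and put

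$$R(\xi)=\frac{g(\theta_i+\kappa_i\xi,\varepsilon)-g(\theta_i'+\kappa_i'\xi,\varepsilon)}{\eta},\qquad R_\infty(\xi)=(\alpha+\beta\xi)\,G'(\ell_0(\xi)).$$

In both cases $R\to R_\infty$ near $\xi=0$. In the second case, this follows by writing the numerator as an integral of $\partial_\theta g$ between the two arguments.

*Step 3: analytic continuation.* By Lemma 4 and Step 1, we can choose a singular $\sigma$ and a small closed disc $\mathcal D$ centered at $\xi_\sigma$ such that

- the limit lines of the non-principal terms map $\mathcal D$ into $\mathbb C\setminus\Sigma$;
- $\ell_0(\mathcal D)\cap\Sigma=\{\sigma\}$;
- in the second case, $\alpha+\beta\xi$ has no zero on $\mathcal D$.

Choose a path $\gamma$ from $0$ to $\partial\mathcal D$ along which $G'\circ\ell_0$ continues to a germ with no holomorphic extension to $\mathcal D$. The points at which some limit line meets $\Sigma$ form a closed discrete set, so we may perturb $\gamma$ to avoid them.

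The implicit function theorem defining $g$ applies uniformly along any compact path on which $G$ is continued. Far enough along the sequence, all terms of $\Lambda$ therefore continue along $\gamma$ and then once around $\partial\mathcal D$. The convergence $R\to R_\infty$ holds uniformly in a neighborhood of this path, by the argument of Step 2. The non-principal terms, continued along $\gamma$, extend holomorphically to $\mathcal D$.

Since $\Lambda$ is affine, each $R$ also extends holomorphically to $\mathcal D$. By the maximum principle, these extensions converge uniformly on $\mathcal D$. Thus $R_\infty$ extends holomorphically to $\mathcal D$, and so does $G'\circ\ell_0$. This contradicts the choice of $\gamma$. ∎

Fix $\delta$ as in Lemma 5. Coincidences between products are described by the sets

$$\mathcal S_\varepsilon^J=\Big\{(\theta_i,\theta_i')_{i\in J}:\ \theta_i,\theta_i'\in\mathcal I_i,\ \ \theta_i\ne\theta_i',\ \ \sum_{i\in J}\big[t(\theta_i,\varepsilon)-t(\theta_i',\varepsilon)\big]=0\Big\}. \tag{7}$$

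**Lemma 6 (No algebraic arcs).** For every integer $m\ge1/\delta$ and every nonempty $J\subseteq[p]$, the set $\mathcal S_{1/m}^J$ contains no infinite connected semialgebraic set.

**Proof.** Otherwise it contains a nonconstant arc $\vartheta(u)$, $|u|<1$, whose coordinates are analytic algebraic functions. Consider the smallest subspace defined over $\mathbb Q$ that contains all $\vartheta(u)-\vartheta(0)$. Let $b_1,\dots,b_d$ be a basis of it consisting of integer vectors, and write

$$\vartheta(u)=\vartheta(0)+\sum_la_l(u)b_l .$$

The functions $a_l$ are algebraic and vanish at $0$. By minimality of the subspace, they are linearly independent over $\mathbb Q$.

For $y\in\mathbb C^d$ near zero, let $T(y)$ be the sum in (7), with $\varepsilon=1/m$, evaluated at $\vartheta(0)+\sum_ly_lb_l$. Equation (6) is a nonzero polynomial equation in $z$, because $\chi(0,0)\ne0$. For each coordinate $\theta$ of the point just specified, its coefficients lie in the field $\mathbb C(E(y_1),\dots,E(y_d))$. Hence $\Phi=E(T)-1$ is algebraic over this field.

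If $\Phi\not\equiv0$, it satisfies an identity

$$\sum_jc_j(E(y_1),\dots,E(y_d))\,\Phi^j=0$$

with polynomials $c_j$ and $c_0\ne0$. Since $\Phi$ vanishes on the arc, we get $c_0(E(a_1),\dots,E(a_d))=0$. This contradicts Lemma 2.

Therefore $\Phi\equiv0$, and $T(0)=0$ gives $T\equiv0$. Along the direction $b_1$, the function $T$ is an affine function plus $\Lambda/m$, with $\Lambda$ as in Lemma 5. So $\Lambda$ is affine, which Lemma 5 excludes. ∎

**Proposition 2 (Many distinct products).** Let $\mathcal C$ be a non-binomial characteristic curve, and let $\mathcal O\subseteq\mathcal C^p$ be nonempty and Zariski open. There is $c>0$ such that, for all large $m$, the products $z_1\cdots z_p$ with $((z_i,z_i^m))_{i\in[p]}\in\mathcal O$ take at least $cm^p$ distinct values.

**Proof.** Decrease $\delta$ so that two further properties hold for all $\theta_i\in\mathcal I_i$ and $0\le\varepsilon\le\delta$. First, $|t(\theta_i,\varepsilon)-\theta_i^0|<1/(2p)$. Second, the tuple of points $(E(t(\theta_i,\varepsilon)),E(g(\theta_i,\varepsilon)))$ lies in $\mathcal O$, which is possible by (b).

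For $m\ge1/\delta$, the grid $\prod_i(\mathcal I_i\cap\frac1m\mathbb Z)$ has at least $(\delta m)^p$ points. By (6), each grid point $\theta$ gives an admissible tuple, whose product is $E\big(\sum_it(\theta_i,1/m)\big)$.

Suppose that two grid points $\theta\ne\theta'$ give the same product, and let $J=\{i:\theta_i\ne\theta_i'\}$. The sum in (7) is then an integer of modulus less than one, so it is zero. Hence $(\theta_i,\theta_i')_{i\in J}\in\mathcal S_{1/m}^J$.

The family $(\mathcal S_\varepsilon^J)_{0<\varepsilon\le\delta}$ is definable in $\mathbb R_{\rm an}$, as one sees by taking real and imaginary parts in (7). By Lemmas 1 and 6, there are $O(m^{1/2})$ possibilities for $(\theta_i,\theta_i')_{i\in J}$. The common coordinates outside $J$ have at most $m^{p-1}$ possibilities. Summing over $J$, only $O(m^{p-1/2})$ pairs of distinct grid points share a product. The number of distinct products is thus at least $(\delta m)^p-O(m^{p-1/2})$. ∎

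### 4.3 The minimal size

**Theorem 2 (Minimal size).** Under Assumption 1, there is $c>0$, depending only on $f$ and $p$, such that for every $\tau$, every model of order $p$ satisfies

$$NH\ge c\,\tau^p. \tag{8}$$

Consequently:

(i) $N_p(\tau)=\Theta(\tau^{p-1})$;

(ii) the least size of a model of order $p$ with memory $H$ is $\Theta(\tau^p/H)$, uniformly for $1\le H\le\tau^p$.

**Proof.** Let $\mathcal O\subseteq\mathcal C^p$ be the set on which all $\Delta(P_J)$ with $|J|\ge2$ are invertible and $h^{(p)}\ne0$. It is Zariski open, and it is nonempty by Assumption 1.

By Lemma 3(ii) and Proposition 2, the nonzero polynomial $Q$ has at least $cm^p$ distinct roots once $m$ exceeds a threshold that depends only on $f$ and $p$. Since $\deg Q\le NH$, this proves (8) for large $\tau$. Decreasing $c$ covers the remaining delays.

Claim (i) follows from (8) with $H=m$ and Theorem 1. Claim (ii) follows from (8) and Proposition 1(i). ∎

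Although Theorem 2 concerns growth in $\tau$, it restricts the dictionaries of [1] at every fixed delay.

**Corollary 1 (Dictionaries of the current state).** Let Assumption 1 hold. Let $\Psi$ be any map from a neighborhood of $0\in\mathbb R^n$ to $\mathbb R^N$, and let $A,A_d,C$ be any matrices of matching sizes. Define

$$\omega(r)=\sup_{\|x\|,\|y\|\le r}\Big(\|\Psi(f(x,y))-A\Psi(x)-A_d\Psi(y)\|+\|x-C\Psi(x)\|\Big).$$

Then $\liminf_{r\to0}r^{-p}\omega(r)>0$. In particular, no such model is exact near the origin.

**Proof.** The function $\omega$ does not involve the delay. For every $\tau$, the same data define a two-tap model of size $N$. By (3), this model satisfies $\mathrm{err}_K(r)\le c\,\omega(cr)$ for small $r$, with $c$ depending on $K$ and $\tau$. If the lower limit were zero, we would have $N_p(\tau)\le N$ for all $\tau$. This contradicts Theorem 2. ∎

**Remark 3.** Suppose that Assumption 1 holds at the degree $p$ of the first nonlinear Taylor term. Jacobian linearization already has $\omega(r)=O(r^p)$. So no finite dictionary of the current state makes the pair of sets $\mathcal W,\mathcal V$ in [1] shrink at a higher order. Such a dictionary may still improve the constant.

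### 4.4 Scalar systems

For scalar systems, elementary arguments give sharper bounds. The first is an instance of the polynomial method [16]. The second uses a standard Galois argument for relations between conjugates; see [17].

**Theorem 3 (Scalar systems).** Let $n=1$, $F=a\ne0$ and $F_d=b\ne0$.

(i) If the first nonzero nonlinear Taylor term of $f$ has degree $p$, then $N_p(\tau)\ge\tau$ for every $\tau$. In particular, if $D^2f(0)\ne0$, then

$$\tau\le N_2(\tau)\le\tau+2 .$$

(ii) Let Assumption 1 hold at an order $p\ge3$. If $a,b$ are algebraically independent over $\mathbb Q$, as almost all pairs are, then

$$N_p(\tau)=\frac{\tau^{p-1}}{p!}+O(\tau^{p-2}).$$

**Proof.** Claim (i): Take a two-tap model of order $p$ and size $N$. Then $Q(z)=\tilde Q(z,z^m)$, where $\tilde Q(z,\zeta)=\det(I-zA-\zeta A_d)$ is nonzero and has total degree at most $N$.

By Lemma 3(i) and time invariance, $\sum_lq_lx_{k-l}=O(\|\mathbf x_0\|^{p+1})$ for each $k\ge K$. Apply this filter, at $k=K+\tau$, to the identity

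$$x_{k+1}-ax_k-bx_{k-\tau}=\tfrac1{p!}D^pf(0)\big[(x_k,x_{k-\tau}),\dots,(x_k,x_{k-\tau})\big]+O(\|\mathbf x_0\|^{p+1}).$$

Taking the terms of degree $p$ and polarizing gives

$$\sum_lq_l\,D^pf(0)\big[(y^1_{k-l},y^1_{k-l-\tau}),\dots,(y^p_{k-l},y^p_{k-l-\tau})\big]=0$$

for all solutions $y^1,\dots,y^p$ of the linearized equation. By multilinearity, this also holds for solutions with values in a commutative real algebra. Use

$$\mathcal A=\mathbb R[z_1,\dots,z_p]\big/\big(1-az_i-bz_i^m:\ i\in[p]\big),$$

in which each $z_i$ is invertible, and take $y^i_k=z_i^{-k}$. With $\zeta_i=(1-az_i)/b$, it follows that the polynomial

$$\tilde Q(z_1\cdots z_p,\ \zeta_1\cdots\zeta_p)\;D^pf(0)\big[(z_1,\zeta_1),\dots,(z_p,\zeta_p)\big]$$

is zero in $\mathcal A$.

The first factor is a nonzero polynomial by the density noted in Section 2.2. The second is nonzero because the points $(z_i,\zeta_i)$ span the plane. Their product has degree at most $N+1$ in each variable. The monomials of degree at most $\tau$ in each variable form a basis of $\mathcal A$, so $N+1>\tau$. The upper bound for $p=2$ is (5).

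Claim (ii): The substitution $y=az$ turns $1-az-bz^m=0$ into $cy^m+y-1=0$, where $c=b/a^m$ is transcendental. The monodromy group of $y\mapsto(1-y)/y^m$ is transitive. It contains an $(m-1)$-cycle, from the value $0$, and a transposition, from the critical point $m/(m-1)$. It is therefore the full symmetric group. So is the Galois group of the roots $y_1,\dots,y_m$ over $\mathbb Q(c)$.

Suppose that two different multisets of $p$ roots have the same product. Then $\prod_iy_i^{\alpha_i}=1$ with integers $\alpha_i$ that are not all equal, say $\alpha_i\neq\alpha_j$. Apply the transposition of $y_i$ and $y_j$ and divide. This shows that $y_i=\rho y_j$ for a root of unity $\rho\ne1$.

The equations for $y_i$ and $y_j$ now give $(\rho-\rho^m)y_j=1-\rho^m$. The two coefficients cannot both vanish, because $\rho\ne1$. So $y_j$ is algebraic, and hence so is $c$, a contradiction. Thus each product arises from at most $p!$ ordered tuples.

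The hypotheses of Lemma 3(ii) hold outside the zero set of a nonzero polynomial in $z_1,\dots,z_p$ that does not depend on $m$. Such a polynomial vanishes at $O(m^{p-1})$ of the $m^p$ tuples of roots. Therefore

$$Nm\ge\deg Q\ge m^p/p!-O(m^{p-1}).$$

Proposition 1(ii) gives the matching upper bound, since $\tau=O(\tau^{p-2})$ for $p\ge3$. ∎

## 5. Examples

We check Assumption 1 for the plants of [1], with zero input and zero disturbance, and with the delay as a parameter. In the plant equations, subscripts denote coordinates.

### 5.1 A time delayed inverted pendulum

The dynamics are

$$x_1^+=x_1+0.49\sin(x_{2,-\tau}),\qquad x_2^+=x_2+0.1x_1 .$$

Here $\det\Delta=(1-z)^2-0.049z\zeta$ is irreducible, its curve is not binomial, and we may take $\phi=(10(1-z),z)$. Let $\eta_J$ be the second coordinate of $h_J$. For $|J|\ge2$, recursion (4) becomes

$$\eta_J=\Gamma(P_J)\sum_{\{J_1,\dots,J_j\}}\sin^{(j)}(0)\,\eta_{J_1}\cdots\eta_{J_j},\qquad \Gamma(z,\zeta)=\frac{0.049z\zeta}{\det\Delta(z,\zeta)} .$$

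Take all $P_i$ equal to $P=(z,\zeta)\in\mathcal C$ and let $z\to1$. Then $\zeta=O((1-z)^2)$, so for $j\ge2$ the number $\Gamma(P^j)$ is defined, nonzero and tends to zero. Hence $\eta_{\{i\}}\to1$ and $\eta_J\to0$ for $|J|\ge2$. It follows that

$$\eta_{[p]}/\Gamma(P^p)\to\sin^{(p)}(0).$$

So Assumption 1 holds at every odd order $p\ge3$.

Jacobian linearization has a cubic error. By Theorem 2, the smallest two-tap model with a higher order has $\Theta(\tau^2)$ observables, and Theorem 1 supplies such a model with $(2\tau+3)^2$. By Corollary 1, neither the dictionary $(x_1,x_2,\sin x_2)$ of [1] nor any finite enlargement by functions of the current state has residuals $o(r^3)$.

### 5.2 A time delayed chemical reactor

The reactor in [1] contains the time-varying factor $\sin(kT)$. We freeze it at a value $\varsigma\ne0$ and obtain

$$\begin{aligned}x_1^+&=0.8x_1+0.05x_2+0.1\varsigma\,x_{2,-\tau}^2,\\ x_2^+&=0.8x_2+0.05x_{1,-\tau}+0.05x_{2,-\tau}+0.1\varsigma\,x_{1,-\tau}^2 .\end{aligned}$$

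Now $\det\Delta=(1-0.8z)^2-0.05\zeta(1-0.75z)$ is irreducible, its curve is not binomial, and we may take $\phi=(0.05z,1-0.8z)$. For $J=\{1,2\}$, the second coordinate of the right side of (4) is a nonzero multiple of $z_1z_2\zeta_1\zeta_2$. So Assumption 1 holds at order two, and $N_2(\tau)=\Theta(\tau)$.

The dictionary of Theorem 1 consists of the five observables chosen in [1] and the $4\tau$ products of a current coordinate with a past one. At $\tau=5$, it has 25 entries, against 90 for the Carleman model of the history.

## 6. Conclusions

For smooth unforced time delayed systems that satisfy Assumption 1, a Koopman model of order $p$ with a linear read-out has size times memory at least a constant multiple of $\tau^p$. The two-tap structure of [1] attains this bound with $\Theta(\tau^{p-1})$ observables, provided that its dictionary mixes current and past states. With a finite dictionary of the current state alone, its residuals cannot be $o(r^p)$.

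The results concern the order at which the error vanishes at the equilibrium, and not the error on a fixed domain. The constant in (8) is not explicit. The lower bounds apply to linear controlled models through their unforced response, whereas the constructions do not cover free inputs.
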